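# Exact worst-case false positive rates for gene prioritization with one kernel or with fused resistance kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** De Bie *et al.* (2007) rank candidate disease genes by hard-margin novelty detection on a combination of genome-centered kernels. They control false positives through Chebyshev's inequality: at most a fraction $1/(1+M^2)$ of the genome scores above the margin $M$. We ask how far a good choice of kernels can improve this guarantee.

**Results:** We study the fraction of the genome that scores strictly above the margin, in the worst case over genomes and training sets. For a single kernel it equals $(\Lambda-1)/(\Lambda+1)$, where $\Lambda$ is a Lebesgue constant of the kernel. It thus vanishes exactly when $\Lambda=1$, that is, for resistance kernels. When $m\ge2$ resistance kernels are fused, with $n\ge2$ training genes and margin at least $M$, the worst case equals $\min\{1/(1+M^2),\,1-\varepsilon_{m,n}\}$ for a combinatorial constant $\varepsilon_{m,n}$. We show that $\varepsilon_{2,n}=1/n$, that $\varepsilon_{3,n}=2^{-\Theta(n)}$, and that $\varepsilon_{m,n}=m^{-(1/2+o(1))m(n-1)}$ as $m\to\infty$. The answer is the same for uniform, learned and regularized kernel weights. In particular, two sources that each have AUC 1 can have a fused AUC arbitrarily close to 0.

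## 1 INTRODUCTION

A gene prioritization tool receives a few genes known to cause a disease and orders the remaining genes for experimental follow-up. Two things are needed for the ordering to be useful. Unknown disease genes must receive high scores, and few other genes may score higher still.

De Bie *et al.* (2007) addressed both requirements. Their method represents each data source by a kernel, combines the kernels convexly, and separates the training genes from the genome-wide mean with maximal margin. On a benchmark it outperformed ENDEAVOUR (Aerts *et al.*, 2006), which ranks genes on each source separately and then merges the rankings. They bound false negatives with Rademacher complexities, and false positives with Chebyshev's inequality.

The second bound is weak. At margin $0.2$ it allows 96% of the genome to score above the margin. It also uses no property of the kernels except their normalization, so one may hope that better kernels admit a much better bound. We show that this hope is justified for one source, and we determine how much of the gain survives fusion.

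### 1.1 Formal problem setting

Each gene has a *profile* $x\in\mathcal X$, which collects its data. Different genes may share a profile. A *genome* is a finite collection of genes, and $Q$ denotes the distribution of the profile of a uniformly chosen gene. Any finitely supported $Q$ with rational probabilities describes a genome. The training genes belong to the genome, and $S\subseteq\operatorname{supp}Q$ is the nonempty set of their profiles.

The method returns a score $f$ and the margin $M=\min_{s\in S}f(s)$. As in De Bie *et al.* (2007), we control false positives by counting all positives:

$$\mathrm{FP}=Q(f>M).$$

The inequality is strict because no kernel can break a tie between genes with the same profile. In all our lower bounds $f=M$ throughout $S$, so none of the genes counted has a training profile.

### 1.2 Earlier work

Later work on kernel fusion has sharpened the complexity bounds (Cortes *et al.*, 2010) and proposed other weightings (Yu *et al.*, 2010; Kloft *et al.*, 2011; Zampieri *et al.*, 2018). Complexity bounds concern fresh points from the training distribution, which here means false negatives. Lanckriet *et al.* (2003) base a novelty detector on a Chebyshev inequality that is sharp over all distributions with given moments. Vert and Vert (2006) prove consistency of one-class support vector machines as the Gaussian bandwidth shrinks. To our knowledge, the worst-case false positive rate of the genome-centered method has not been determined, for one kernel or for several.

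We borrow from four other lines of work. Lebesgue constants taken over all node sets were used by Song *et al.* (2013) in the study of $\ell^1$ regularization. The correspondence between non-obtuse simplices and electrical networks is due to Fiedler (2011); see Devriendt (2020) for a survey. Our constant $\varepsilon_{m,n}$ is a discrete instance of bounding a sum of random variables with given marginals (Rüschendorf, 1982). Its asymptotics use the ill-conditioned matrices of Alon and Vu (1997).

### 1.3 Results

Theorem 1 gives the exact worst case for every single kernel. Theorem 2 gives the exact worst case for fusing kernels that are individually free of false positives, in terms of $\varepsilon_{m,n}$. Theorem 3 evaluates this constant for two sources and bounds it for more. Section 4 draws the consequences for ranking. All proofs are in the Supplement that follows the references.

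## 2 DATA FUSION AND NOVELTY DETECTION

Let $k_1,\dots,k_m$ be kernels on $\mathcal X$ with feature maps $\phi_j$. Genome-wide centering and trace normalization use

$$\bar\phi_j=E_Q\phi_j,\qquad \beta_j=E_Q\|\phi_j-\bar\phi_j\|^2 .$$

For a probability vector $\alpha$ on $S$, put $z_j=z_j(\alpha)=\sum_s\alpha_s\phi_j(s)-\bar\phi_j$. The method of De Bie *et al.* (2007) solves

$$M^2=\max_{\mu}\min_{\alpha}\sum_{j=1}^m\frac{\mu_j}{\beta_j}\|z_j(\alpha)\|^2,\qquad \sum_j\mu_j=1,\quad\mu_j\ge\mu_{\min},\tag{1}$$

and scores genes by

$$f(x)=\frac1M\sum_{j=1}^m\frac{\mu_j}{\beta_j}\langle z_j,\phi_j(x)-\bar\phi_j\rangle .$$

The parameter $\mu_{\min}\in[0,1/m]$ interpolates between freely learned and uniform weights. We consider only instances with $M>0$ and all $\beta_j>0$, since $f$ is otherwise undefined.

For fixed $\mu$, the inner problem finds the point of a convex hull nearest to the origin. Hence $f$ does not depend on which minimizer $\alpha$ is used. Moreover, $\alpha$ is a minimizer if and only if

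$$\sum_j\frac{\mu_j}{\beta_j}\langle z_j(\alpha),\phi_j(\cdot)\rangle\ \text{ attains its minimum over }S\text{ at every }s\text{ with }\alpha_s>0.\tag{2}$$

These support vectors have $f(s)=M$. Since $E_Qf=0$ and $E_Qf^2\le1$, the one-sided Chebyshev inequality gives the known guarantee

$$\mathrm{FP}\le\frac1{1+M^2}.\tag{3}$$

## 3 GUARANTEES AND THEIR LIMITS

### 3.1 False positives with a single kernel

Let $k$ have feature map $\phi$. Call a finite nonempty set $T\subseteq\mathcal X$ *independent* if its feature vectors are affinely independent. The orthogonal projection of $\phi(y)$ onto their affine hull then has a unique representation

$$\sum_{x\in T}\lambda^T_x(y)\,\phi(x),\qquad\sum_{x\in T}\lambda_x^T(y)=1 .$$

The coefficients are the weights of kernel interpolation with an intercept, also known as ordinary kriging. Define the Lebesgue constant

$$\Lambda(k)=\sup_{T\text{ independent}}\ \sup_{y\in\mathcal X}\ \sum_{x\in T}|\lambda^T_x(y)|\ \in[1,\infty].$$

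This one number determines the worst case.

**THEOREM 1.** *Let $m=1$, and let $k$ be any kernel with a nonconstant feature map. The supremum of $\mathrm{FP}$ over all genomes and training sets is*

$$\frac{\Lambda(k)-1}{\Lambda(k)+1},$$

*read as $1$ when $\Lambda(k)=\infty$.*

For the linear and Gaussian kernels on $\mathbb R^d$, take two nodes at distance $h$ and a fixed third point on the same line. The weights have order $1/h$, so $\Lambda=\infty$. For these kernels no bound below 1 holds independently of the margin.

### 3.2 Kernels without false positives

At the other extreme, $\Lambda(k)=1$ means that all interpolation weights are nonnegative. We call such a kernel a *resistance kernel*, since Fiedler's correspondence identifies its squared feature distances with effective resistances. Two examples are:

1. The kernel $\min(u,u')$ on a nonnegative measurement $u$, with feature map $\mathbf 1_{[0,u)}\in L^2$. Its weights interpolate linearly between adjacent nodes, and select the nearest node outside their range.
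2. The pseudo-inverse of the Laplacian of a connected gene network. Here $\lambda_x^T(y)$ is the probability that the random walk from $y$ enters $T$ at $x$.

The following maximum principle is a standard consequence of the electrical interpretation. We include a proof for completeness.

**LEMMA 1.** *Let $k$ be a resistance kernel, let $\alpha$ and $Q$ be finitely supported distributions, and put $g(x)=\langle E_\alpha\phi-E_Q\phi,\phi(x)\rangle$.*

*(a) $Q(g\ge\tau)\le\alpha(g\ge\tau)$ for every real $\tau$.*

*(b) If $Q(x)>0$ and $\phi(x)\notin\phi(\operatorname{supp}\alpha)$, then $g(x)<\max_{\operatorname{supp}\alpha}g$.*

Used alone, a resistance kernel therefore gives all training genes the score $M$. Every gene of the genome whose feature vector is not that of a training gene scores strictly less.

### 3.3 False positives after fusion

The effect of fusion is governed by a finite combinatorial problem. Write $[n]=\{0,\dots,n-1\}$. Call a distribution $R$ on $[n]^m$ *balanced* if its $m$ marginals coincide. A *score table* is an array of reals $t_j(i)$ with $\sum_{j=1}^mt_j(i)=0$ for every $i\in[n]$. For $\omega\in[n]^m$ put $t(\omega)=\sum_jt_j(\omega_j)$, and define

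$$\varepsilon_{m,n}=\min\big\{R\big(t(\omega)\le0\big):\ R\text{ balanced},\ t\text{ a score table}\big\}.$$

The tuple $\omega$ represents a decoy gene that imitates training gene $\omega_j$ in source $j$. Only finitely many sets $\{t\le0\}$ occur, and each gives a linear program with rational data. So the minimum is attained by a rational $R$.

**THEOREM 2.** *Let $m,n\ge2$ and $M_0>0$, and put*

$$p^\star=\min\Big\{\frac1{1+M_0^2},\ 1-\varepsilon_{m,n}\Big\}.$$

*(a) If $k_1,\dots,k_m$ are resistance kernels, $|S|\le n$ and $M\ge M_0$, then every solution of (1) has $\mathrm{FP}\le p^\star$, for every $\mu_{\min}$.*

*(b) Let $\mathcal X=[0,\infty)^m$ and $k_j(u,u')=\min(u_j,u'_j)$. For every $p<p^\star$ there are a genome and a set $S$ of $n$ training profiles such that:*

- *each source alone ranks the genes with profile in $S$ strictly above all other genes;*
- *uniform weights solve (1) for every $\mu_{\min}\in[0,1/m]$, and they are the only optimal weights if $n\ge m$;*
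- *with these weights, $M>M_0$, $f=M$ on $S$, and $\mathrm{FP}\ge p$.*

Thus, for fused resistance kernels, (3) can be improved precisely when $M^2<\varepsilon_{m,n}/(1-\varepsilon_{m,n})$. The next theorem shows how quickly this range shrinks.

**THEOREM 3.** *Let $m,n\ge2$ and $D=(m-1)(n-1)$. Then $\varepsilon_{2,n}=1/n$, and in general*

$$\sum_{l=0}^{n-1}(m-1)^l\ \le\ \frac1{\varepsilon_{m,n}}\ \le\ (D+1)(2m-2)^{D/2}.\tag{4}$$

*Moreover, $\varepsilon_{m,n}=m^{-(1/2+o(1))m(n-1)}$ as $m\to\infty$, uniformly in $n$.*

**Table 1.** The largest fraction of the genome guaranteed to score at most $M$, for resistance kernels, $n$ training genes and unrestricted margin.

| Sources | Guaranteed fraction |
|---|---|
| 1 | $1$ |
| 2 | $1/n$ |
| 3 | between $4^{1-n}/(2n-1)$ and $1/(2^n-1)$ |
| $m\to\infty$ | $m^{-(1/2+o(1))m(n-1)}$ |

## 4 CONSEQUENCES FOR GENE PRIORITIZATION

### 4.1 Kernel fusion versus rank aggregation

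Take the genome of Theorem 2(b), with $M_0$ so small that $p^\star=1-\varepsilon_{m,n}$. Let the disease genes be those with profile in $S$. After duplicating the genome if necessary, choose two known disease genes per profile. Holding out one of them leaves $S$, and hence $f$, unchanged.

Measure the leave-one-out AUC against the non-disease genes, with genome-wide centering throughout. Each source alone has AUC 1. So does every rule for merging the $m$ rankings that prefers one gene to another whenever all sources do. Under kernel fusion with uniform weights, the held-out gene scores exactly $M$, so the AUC is at most $1-p$. This bound can be made arbitrarily close to $\varepsilon_{m,n}$.

For instance, three sources and ten disease profiles allow a fused AUC below $0.001$. Every disease gene attains the margin in this example, so no improvement of the false negative bound could exclude it.

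### 4.2 The choice of weights

When $n\ge m$, the genome of Theorem 2(b) produces the same ranking for every $\mu_{\min}$. Tuning this parameter, even by cross-validation, does not help there.

For connected networks on a common set of genes, one can instead combine the Laplacians $L_j$, as Tsuda *et al.* (2005) do. A convex combination $\sum_j\mu_jL_j$ is again the Laplacian of a connected network. Its pseudo-inverse is a resistance kernel, so Theorem 1 gives $\mathrm{FP}=0$ for all weights. For such sources, the loss in Table 1 comes from adding the kernels rather than the Laplacians.

## 5 CONCLUSIONS AND OUTLOOK

With one source, the choice of kernel can reduce the Chebyshev bound of De Bie *et al.* (2007) to zero. With two resistance kernels, the best general improvement is a cap at $1-1/n$. With three or more, the original bound is already optimal unless the margin is exponentially small in the number of training genes.

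These are worst-case results for constructed genomes, and they do not contradict the good benchmark performance of kernel fusion. Our lower bounds persist at every threshold $M-\gamma$ with $\gamma>0$, but our upper bounds are proved only at the threshold $M$. Sharp upper bounds at lower thresholds remain to be found, as does the exact value of $\varepsilon_{3,n}$.

## SUPPLEMENT: PROOFS

### A Proof of Theorem 1

For an independent set $S_0$, let $H$ be the affine hull of $\phi(S_0)$ and $P_H$ the orthogonal projection onto it. Put $\pi(x)=\phi(x)-P_H\phi(x)$ and $v=E_Q\pi$. We use two facts.

First, suppose that $H$ is the affine hull of the support vectors. By (2), $z=z(\alpha)$ is orthogonal to $H$. Hence $\sum_s\alpha_s\phi(s)=P_H\bar\phi$ and $z=-v$. It follows that

$$f(x)>M\iff\langle v,\pi(x)\rangle<0.\tag{5}$$

Second, suppose that the vectors $\pi(a)$, $a\in B$, are linearly independent. Then $T=S_0\cup B$ is independent, and the affine hull of $\phi(T)$ is the orthogonal sum of $H$ and $\operatorname{span}\pi(B)$. Therefore

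$$\text{the projection of }\pi(y)\text{ onto }\operatorname{span}\pi(B)\text{ is }\sum_{a\in B}\lambda_a^T(y)\,\pi(a).\tag{6}$$

*Upper bound.* Assume $\Lambda<\infty$, and choose $S_0$ to be an affine basis of the support vectors. Let $A=\{x\in\operatorname{supp}Q:f(x)>M\}$, which we may assume nonempty. Put $b=\sum_{y\notin A}Q(y)\pi(y)$. For $B\subseteq A$ define

$$\mathcal P_B=\Big\{q\in\mathbb R^B:\ q\ge0,\ \ \Big\langle b+\sum_{a\in B}q_a\pi(a),\,\pi(a')\Big\rangle\le0\ \ \forall a'\in B\Big\}.$$

This polyhedron is bounded. Indeed, put $u=\sum_aq_a\pi(a)$. Summing the constraints with weights $q_{a'}$ gives $\|u\|^2\le-\langle b,u\rangle$, so $\|u\|\le\|b\|$. By (5) all the numbers $\langle v,\pi(a)\rangle$ are negative, and so $\sum_aq_a|\langle v,\pi(a)\rangle|=|\langle v,u\rangle|\le\|v\|\|b\|$.

By (5) again, the restriction of $Q$ to $A$ lies in $\mathcal P_A$. Choose an inclusion-minimal $B$ for which $\mathcal P_B$ contains a point with coordinate sum at least $Q(A)$. Let $q$ be a vertex of $\mathcal P_B$ maximizing this sum. No coordinate of $q$ is zero, since deleting it would contradict minimality.

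A vertex has $|B|$ linearly independent active constraints. So all the inner product constraints are active, and the Gram matrix of $\pi(B)$ is nonsingular. Thus $-\sum_aq_a\pi(a)$ is the projection of $b$ onto $\operatorname{span}\pi(B)$, and (6) gives

$$q_a=-\sum_{y\notin A}Q(y)\,\lambda_a^T(y).$$

For each $y$ the weights $\lambda^T_x(y)$ sum to 1, so their negative parts sum to at most $(\Lambda-1)/2$. Hence

$$Q(A)\le\sum_{a\in B}q_a\le(1-Q(A))\,\frac{\Lambda-1}2,$$

which rearranges to $Q(A)\le(\Lambda-1)/(\Lambda+1)$.

*Lower bound.* There is nothing to prove if $\Lambda=1$. Otherwise take $T$ and $y$ whose weights $\lambda_x=\lambda_x^T(y)$ satisfy $\ell=\sum_x|\lambda_x|>1$. Delete the nodes of weight zero, which leaves the projection unchanged. Put $S=S_0=\{x:\lambda_x>0\}$ and $B=\{x:\lambda_x<0\}$. The Gram matrix $G$ of $\pi(B)$ is nonsingular. For small $\eta>0$, the vector

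$$q=(|\lambda_a|)_{a\in B}-\eta\,G^{-1}\mathbf 1$$

is positive. Let $Q$ give masses proportional to $1$ at $y$, to $q_a$ at $a\in B$, and to $\eta$ at each $s\in S$.

By (6), $\langle\pi(y)+\sum_aq_a\pi(a),\pi(a')\rangle=-\eta$ for all $a'\in B$. So $\langle v,\pi(a')\rangle<0$, and in particular $v\ne0$.

As $\eta\to0$, the barycentric coordinates of $P_H\bar\phi$ tend to $2\lambda_s/(\ell+1)>0$. For small $\eta$ they are therefore positive, and they form the optimal $\alpha$. Thus $M>0$, $f=M$ on $S$, and $f>M$ on $B$ by (5). These conclusions rest on finitely many strict inequalities, so they survive a small perturbation that makes $Q$ rational.

Finally, $Q(B)\to(\ell-1)/(\ell+1)$ as $\eta\to0$. Taking the supremum over $T$ and $y$ completes the proof. ∎

### B Proof of Lemma 1

Identify profiles with equal feature vectors, and let $V=\operatorname{supp}\alpha\cup\operatorname{supp}Q$. We may assume $|V|\ge2$.

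The set $V$ is independent. Otherwise a minimal affine dependence would involve at least three points, two of them with coefficients of the same sign. Solving for one of these two would give the other a negative interpolation weight.

Let $d_x$ be the gradient of the barycentric coordinate of $x$ on the affine hull of $\phi(V)$, so that $\sum_xd_x=0$. The projection of $\phi(y)$ onto the affine hull of the other points is $\phi(y)-d_y/\|d_y\|^2$. Its coordinate at $x\ne y$ is $-\langle d_x,d_y\rangle/\|d_y\|^2$. Hence $c_{xy}=-\langle d_x,d_y\rangle\ge0$ for $x\ne y$.

Put $z=E_\alpha\phi-E_Q\phi$. The function $\langle z,\cdot\rangle$ has values $g(y)$ at the vertices, so comparing gradients gives $z=\sum_yg(y)d_y$. Consequently

$$\alpha(x)-Q(x)=\langle d_x,z\rangle=\sum_{y\ne x}c_{xy}\big(g(x)-g(y)\big).\tag{7}$$

Sum (7) over $\{x\in V:g(x)\ge\tau\}$. Pairs inside this set cancel and the remaining terms are nonnegative, which proves (a).

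In case (b) the left side of (7) is negative, so $g(x)<\max_Vg$. By (a), this maximum is attained on $\operatorname{supp}\alpha$. ∎

### C Proof of Theorem 2

**Part (a).** In view of (3), it suffices to show $\mathrm{FP}\le1-\varepsilon_{m,n}$. Put $g_j(x)=(\mu_j/\beta_j)\langle z_j,\phi_j(x)\rangle$. By (2), $\sum_jg_j$ equals a constant $\kappa$ on the support vectors, and $f(x)>M$ exactly when $\sum_jg_j(x)>\kappa$.

By Lemma 1(a), the law of $g_j$ under $\alpha$ stochastically dominates its law under $Q$. So for each $j$ we can couple $X\sim Q$ with $\omega_j\sim\alpha$ such that $g_j(X)\le g_j(\omega_j)$. Draw $\omega_1,\dots,\omega_m$ from these couplings, independently given $X$.

Label the support vectors by elements of $[n]$. The law of $\omega$ is balanced. Setting $t_j=g_j-\kappa/m$ on the labels in use, and $t_j=0$ on the others, gives a score table. Since $f(X)>M$ implies $t(\omega)>0$, the claim follows.

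**Part (b).** We may assume that $p$ is positive and rational.

*Step 1: the table.* Take a rational $R$ and a table $t$ attaining $\varepsilon_{m,n}$. Let $A=\{\omega:R(\omega)>0,\ t(\omega)>0\}$. Mix into $R$ a small rational amount of the uniform distribution on constant tuples. The common marginal $\alpha$ is then positive everywhere, and still $r=R(A)>p$.

Perturb $t$ generically among score tables, keeping $t>0$ on $A$. Then, for each $j$, the values $t_j(i)$ are distinct. If $n\ge m$, the $n$ vectors $(t_j(i))_{j=1}^m$ also affinely span the zero-sum hyperplane of $\mathbb R^m$.

Choose a rational $\eta>0$ with

$$p/r+\eta<1,\qquad p+2\eta<1/(1+M_0^2),$$

and put $q=1-p-\eta$, so that $q>\eta$. Choose $\delta>0$ such that $t(\omega)>m\delta$ on $A$ and $t_j(i)-\delta\ne t_j(i')$ for all $i,i',j$.

*Step 2: the genome.* There are four kinds of profile. The first two carry auxiliary *heights* $h_j$.

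| Profile | Mass under $Q$ | Height in source $j$ |
|---|---|---|
| training profile $s_i$, $i\in[n]$ | $\eta\alpha_i$ | $t_j(i)$ |
| decoy $\omega\in A$ | $pR(\omega)/r$ | $t_j(\omega_j)-\delta$ |
| $y_1$ | $q-\eta$ | none |
| $y_2$ | $\eta$ | none |

Regard $\alpha$ as a distribution on $S=\{s_i\}$. Fix $j$, and list the distinct heights as $\tau_0<\dots<\tau_L$. Put

$$J_l=\alpha(h_j\ge\tau_l)-Q(h_j\ge\tau_l),$$

where the event $h_j\ge\tau_l$ excludes $y_1$ and $y_2$. A decoy in this event has $t_j(\omega_j)\ge\tau_l$, and $\omega_j$ has law $\alpha$ under $R$. Hence $Q(h_j\ge\tau_l)\le(p/r+\eta)\,\alpha(h_j\ge\tau_l)$. The greatest height belongs to a training profile, so every $J_l$ is positive.

Now define the measurement $u_j$, using parameters $a_j,b_j>0$ to be chosen below. Give $y_2$ the value $0$, give $y_1$ the value $b_j$, and give the profiles of height $\tau_0$ the value $b_j+a_j$. From height $\tau_{l-1}$ to height $\tau_l$, increase the value by $(\tau_l-\tau_{l-1})/J_l$.

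With the feature map $\mathbf 1_{[0,u)}$, the vector $z_j=z_j(\alpha)$ is the function $u\mapsto\alpha(u_j>u)-Q(u_j>u)$. On the successive gaps between measurements it equals $\eta,q,J_1,\dots,J_L$. Integrating, we find constants $\kappa_j$ such that

$$\langle z_j,\phi_j(x)\rangle=h_j(x)+\kappa_j\quad\text{for all training profiles and decoys }x.\tag{8}$$

*Step 3: equalizing the sources.* Since $\beta_j=\int_0^\infty Q(u_j>u)\,Q(u_j\le u)\,du$, we have

$$\|z_j\|^2=q^2a_j+\eta^2b_j+C_j,\qquad\beta_j=q(1-q)a_j+\eta(1-\eta)b_j+C_j',$$

where $C_j$ and $C'_j$ do not depend on $a_j,b_j$. The linear part has determinant $q\eta(q-\eta)>0$. So there are reals $a_j^0,b_j^0$ at which both expressions vanish.

Set $a_j=a_j^0+a$ and $b_j=b_j^0+b$. For every $j$,

$$\|z_j\|^2=W:=q^2a+\eta^2b,\qquad\beta_j=\beta:=q(1-q)a+\eta(1-\eta)b.$$

Fix $b$ so that all $b_j>0$. As $a\to\infty$, all $a_j$ become positive and $W/\beta\to q/(1-q)$. This limit exceeds $M_0^2$ because $1-q<1/(1+M_0^2)$. Fix $a$ so large that all $a_j>0$ and $W/\beta>M_0^2$.

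*Step 4: solving (1).* By (8), $\sum_j\langle z_j,\phi_j(\cdot)\rangle$ is constant on $S$ and strictly larger on every decoy. By (2), $\alpha$ is a minimizer for uniform weights, with value $W/\beta$.

For any other $\mu$, the same $\alpha$ also has value $W/\beta$, so the inner minimum is at most $W/\beta$. Uniform weights are feasible for every $\mu_{\min}$, and hence optimal. They give $M^2=W/\beta>M_0^2$, $f=M$ on $S$, and $f>M$ on the decoys, whose total mass is $p$.

If $\mu$ is any optimal weight vector, then $\alpha$ is a minimizer for $\mu$. As $\alpha$ is positive, (2) and (8) show that $\sum_j\mu_jt_j(i)$ does not depend on $i$. When $n\ge m$, this makes $\mu$ orthogonal to the zero-sum hyperplane, so $\mu$ is uniform.

*Step 5: the individual sources.* Each source alone has positive margin, because $z_j(\alpha')=\eta$ on $[0,b_j)$ for every distribution $\alpha'$ on $S$. In each source, the training measurements differ from all other measurements. Lemma 1 now shows that all training profiles score exactly the margin of that source, and that all other profiles score strictly less. ∎

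### D Proof of Theorem 3

*The left inequality in (4).* For $0\le i\le n-2$ and $j<m$, take the tuple with $\omega_j=i+1$, $\omega_m=i$ and all other entries $0$. Give it weight $(m-1)^{n-2-i}$. Give weight 1 to the tuple $(0,\dots,0,n-1)$.

In every coordinate, each symbol $i\ge1$ receives total weight $(m-1)^{n-1-i}$. The normalized weights are therefore balanced, and the total weight is $\sum_{l=0}^{n-1}(m-1)^l$.

Use the table $t_j(i)=m^i-1$ for $j<m$ and $t_m(i)=-(m-1)(m^i-1)$. Each tuple of the first kind has $t(\omega)=m^i+m-2>0$. Only the last tuple, of weight 1, has $t(\omega)\le0$.

*Two sources.* Here $t(\omega)=t_1(\omega_1)-t_1(\omega_2)$. Let $\rho(i)\in[n]$ be the rank of $t_1(i)$ among the distinct values of $t_1$. Under a balanced $R$, the variable $\rho(\omega_1)-\rho(\omega_2)$ has mean zero. It is at least 1 when $t(\omega)>0$, and it is always at least $-(n-1)$. Hence $R(t\le0)\ge1/n$. Together with the construction above, this gives $\varepsilon_{2,n}=1/n$.

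*The right inequality in (4).* Let $e_0=0$, and let $e_1,\dots,e_{n-1}$ be the standard basis of $\mathbb R^{n-1}$. Put

$$v(\omega)=(e_{\omega_j}-e_{\omega_m})_{j<m}\in\mathbb Z^D.$$

Then $R$ is balanced exactly when $\sum_\omega R(\omega)v(\omega)=0$. Since $t(\omega)=\sum_{j<m}(t_j(\omega_j)-t_j(\omega_m))$, the functions $t(\omega)$ given by score tables are exactly the linear functionals of $v(\omega)$.

For fixed $t$, the minimum of $R(t\le0)$ is attained at a vertex $R$ of the polytope of balanced distributions. As $E_R\,t(\omega)=0$, some tuple in its support has $t(\omega)\le0$. It suffices to bound the smallest positive mass of a vertex from below.

Let the support have size $N$, where the case $N=1$ is trivial. The vectors $(v(\omega),1)$ on the support are linearly independent. So $N\le D+1$, and the matrix with columns $v(\omega)$ has rank $N-1$. Select $N-1$ independent rows. By Cramer's rule, the masses are proportional to the absolute values of the $N$ maximal minors.

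These minors are nonzero integers. By Hadamard's inequality and $\|v(\omega)\|^2\le2m-2$, each has absolute value at most $(2m-2)^{D/2}$. Every mass is therefore at least $(D+1)^{-1}(2m-2)^{-D/2}$.

*Many sources.* We use the following theorem of Alon and Vu (1997). If $\chi(d)$ is the largest absolute value of an entry in the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$, then $\chi(d)=d^{(1/2+o(1))d}$.

Let $d=m-2\ge1$, and let $B$ attain $\chi(d)$. Then $B^{-1}$ has a positive entry $c\ge\chi(d)/d$. Indeed, suppose that the extreme entry is negative and lies in position $j$ of its row. Some column of $B$ has a 1 in position $j$, and its inner product with that row is 0 or 1. So the positive entries of the row sum to at least $\chi(d)$.

Thus there are a standard basis vector $\zeta$ and a column $w$ of $B$ such that $\zeta-cw$ is a linear combination of the other columns.

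Split $\mathbb R^D$ into $n-1$ blocks by writing $u^{[l]}=(u_j(e_l-e_{l-1}))_{j<m}$ for $u\in\mathbb R^{m-1}$ and $1\le l\le n-1$. The blocks form a direct sum. If $u,u'\in\{0,1\}^{m-1}$ have disjoint supports, each of the following vectors has the form $v(\omega)$:

- $u^{[l]}$, with $\omega_m=l-1$ and $\omega_j=l-1+u_j$;
- $-u^{[l]}$, with $\omega_m=l$ and $\omega_j=l-u_j$;
- $-u^{[l]}+u'^{[l+1]}$ for $l\le n-2$, with $\omega_m=l$ and $\omega_j=l-u_j+u'_j$.

In each block, place a copy of $B$ on $d$ of the $m-1$ coordinates. Let $\zeta_l$ and $w_l$ be the copies of $\zeta$ and $w$ in block $l$. Choose the placements successively so that $\zeta_{l+1}$ occupies the coordinate left unused in block $l$. Then all the vectors

$$v_0=\zeta_1^{[1]},\qquad v_l=-w_l^{[l]}+\zeta_{l+1}^{[l+1]}\ \ (1\le l\le n-2),\qquad v_{n-1}=-w_{n-1}^{[n-1]}$$

have the form $v(\omega)$, and

$$\sum_{l=0}^{n-1}c^lv_l=\sum_{l=1}^{n-1}c^{l-1}(\zeta_l-cw_l)^{[l]}.$$

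The right side is a linear combination of the copies of the other columns of $B$. Each such copy is available with either sign. Choosing one sign for each, we can cancel the sum with nonnegative weights. This gives a balanced weighting in which $v_0$ has weight 1 and the total weight is at least $c^{n-1}$.

The vectors $v_1,\dots,v_{n-1}$ and the signed copies together form a block triangular system. Its diagonal blocks are copies of $B$ up to column signs. These vectors are therefore linearly independent, and some linear functional is positive on all of them. For the corresponding score table, only $v_0$ has $t\le0$. Hence

$$1/\varepsilon_{m,n}\ge c^{n-1}\ge\big(\chi(m-2)/(m-2)\big)^{n-1}.$$

On the other hand, (4) and $D+1\le2^D$ give $1/\varepsilon_{m,n}\le(8m)^{m(n-1)/2}$. Both bounds have the form $m^{(1/2+o(1))m(n-1)}$, with an $o(1)$ term that depends only on $m$. ∎
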